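\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\cor}{Cor}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Conditional correlations and mutual information]{Conditional correlations and an exact decomposition of mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaworski, Jelito and Pitera, and then Tar\l{}owski, showed that two random variables are independent if their Pearson correlation vanishes conditionally on every rectangle. We prove that this criterion is the zero case of an exact identity. The mutual information of any two real random variables equals an integral, over all rectangles, of an explicit function of the probability of the rectangle, the conditional means and the conditional covariance. The integrand is non-negative and vanishes exactly where the conditional correlation does. No density and no moment is assumed. Conversely, among affine-invariant integrals over rectangles that are weakly continuous at every positive resolution, only multiples of mutual information are unchanged by increasing transformations of the margins. For stationary time series, we define a conditional partial autocorrelation function which characterises the Markov order and satisfies Szeg\H{o}-type formulas. It yields a rank test of serial independence that is Bahadur optimal against every stationary ergodic alternative with a continuous margin. For stationary reversible Markov chains, we also obtain an identity that uses only the squares on which the conditional autocorrelation function is defined.
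\end{abstract}

\maketitle

\section{Introduction}

Pearson's correlation and Shannon's mutual information are two standard measures of statistical dependence, and they have opposite merits. Correlation is easy to estimate and to interpret, but it needs second moments, depends on the margins, and can vanish for dependent variables. Mutual information is always defined, is unaffected by increasing transformations, and governs the best error exponent in independence testing. However, it is defined through a likelihood ratio, which is much harder to estimate. For Gaussian vectors the information is a function of the correlation, while in general no such relation holds. We refer to \cite{TOS2022} for a survey of dependence measures.

One way to strengthen correlation is to localise it. For smooth densities, the correlation on a shrinking neighbourhood leads to the local dependence function of \cite{HW1987}; see \cite{Jones1996}. Under regularity assumptions, \cite{JJP2024} proved that zero correlation on all quantile rectangles implies independence, and \cite{Tar2024} extended this to arbitrary laws. Next, \cite{PJPW2024} studied estimators of this \emph{Quantile Conditional Correlation} (QCC) and introduced the conditional autocorrelation function (CACF). Their simulations show that the CACF can detect serial dependence under heavy-tailed noise, with a power that depends strongly on the chosen rectangle. They left a conditional partial autocorrelation function for future research.

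These results say that any dependence is visible on \emph{some} rectangle. They do not say how much dependence the conditional correlations account for, how different rectangles should be combined, or whether tests based on them can be efficient.

In this paper, we answer these questions by means of one identity. For every pair of real random variables, the mutual information satisfies
\begin{equation}\label{eq:intro}
\MI(X;Y)=\int_{a<b}\int_{c<d}\bP[(X,Y)\in A]\;\psi_A\;\frac{da\,db}{(b-a)^2}\,\frac{dc\,dd}{(d-c)^2},\qquad A=[a,b]\times[c,d].
\end{equation}
Here $\psi_A\ge 0$ is an elementary function of the two conditional means and the conditional covariance on $A$, measured relative to the sides of $A$; see \eqref{eq:psi}. It is zero exactly when the conditional correlation is zero, and it is quadratic in the correlation near zero. The identity, stated in Theorem~\ref{th:main}, covers discrete, singular and heavy-tailed laws, and both sides may be infinite. Theorem~\ref{th:bounds} gives related inequalities in which the covariance enters only through its square. Theorem~\ref{th:unique} is a converse: under a continuity assumption, every integral of this type that does not depend on the margins is a multiple of mutual information.

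The closest earlier identities known to us concern additive Gaussian noise. \cite{GSV2005} expressed the derivative of mutual information in a Gaussian channel through the posterior variance, and \cite{PP2009} expressed its second derivatives through products of posterior covariances. There the law is reweighted by Gaussian kernels, which comes from infinitesimal linear tilts, so covariances appear naturally. Truncation to a rectangle is a discontinuous reweighting, and these formulas do not apply to it. Our proof replaces the heat equation by a telegraph equation whose fundamental solution is uniform on an interval.

For time series, the identity has three consequences. First, it leads to a conditional partial autocorrelation function which, for every stationary series, cuts off at the Markov order and adds up to the information between past and future (Theorem~\ref{th:pacf}). Second, for stationary reversible Markov chains, the same method gives an exact formula for the CACF at even lags (Theorem~\ref{th:cacf}). Third, integrating sample conditional correlations of grouped ranks gives a test of serial independence with the best possible Bahadur exponent against every stationary ergodic series with a continuous margin (Theorem~\ref{th:bahadur}).

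In Section~\ref{S:prelim}, we fix the notation and define the integrand. Section~\ref{S:main} contains the identity and its converse. In Section~\ref{S:ts}, we pass to stationary time series, and in Section~\ref{S:test} we treat serial dependence testing.

\section{Preliminaries}\label{S:prelim}

Let $(X,Y)$ be an $\R^2$-valued random vector with an arbitrary law $P$. Throughout, $I=[a,b]$ and $J=[c,d]$ are intervals of lengths $|I|,|J|>0$, and $A:=I\times J$. If $P(A)>0$, we write $\mu_A(X)$, $\mu_A(Y)$, $\sigma_A^2(X)$, $\sigma_A^2(Y)$ and $\cov_A(X,Y)$ for the means, the variances and the covariance given $(X,Y)\in A$. The conditional correlation is
\[
\cor_A(X,Y):=\frac{\cov_A(X,Y)}{\sigma_A(X)\,\sigma_A(Y)},
\]
with the value $0$ if the denominator vanishes. We recall the result of \cite{JJP2024} in the general form due to \cite{Tar2024}. It will not be used in the proofs.

\begin{theorem}\label{th:old}
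The random variables $X$ and $Y$ are independent if and only if $\cor_A(X,Y)=0$ for every rectangle $A$ with $P(A)>0$.
\end{theorem}

We integrate over intervals with respect to the measure
\[
\lambda(dI):=\frac{da\,db}{(b-a)^2},\qquad a<b,
\]
which is invariant under translations and dilations. For $\varepsilon\ge0$, let $\lambda_\varepsilon$ be its restriction to $\{|I|>\varepsilon\}$, so that $\lambda_0=\lambda$. With each interval we associate two linear weights
\[
w_0^I(x):=\frac{b-x}{b-a}\,1_I(x),\qquad w_1^I(x):=\frac{x-a}{b-a}\,1_I(x).
\]
For $P(A)>0$, the standardised conditional moments are
\[
u:=\frac{\mu_A(X)-a}{|I|},\qquad v:=\frac{\mu_A(Y)-c}{|J|},\qquad \kappa_A:=\frac{\cov_A(X,Y)}{|I||J|}=\frac{\sigma_A(X)\sigma_A(Y)}{|I||J|}\cor_A(X,Y).
\]
They determine the $2\times2$ probability table $\pi_{ij}:=\E[w_i^I(X)w_j^J(Y)\mid (X,Y)\in A]$, namely
\[
\pi_{11}=uv+\kappa_A,\quad \pi_{10}=u(1-v)-\kappa_A,\quad \pi_{01}=(1-u)v-\kappa_A,\quad \pi_{00}=(1-u)(1-v)+\kappa_A.
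\]
For almost every rectangle, the endpoints of $I$ and $J$ are not atoms of $X$ and $Y$. If such a rectangle has positive probability, all four entries are positive. With $g(t):=t-1-\log t$, we then set
\begin{equation}\label{eq:psi}
\theta_A:=\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}}=1+\frac{\kappa_A}{\pi_{01}\pi_{10}},\qquad
\psi_A:=(\pi_{00}+\pi_{11})\,g(1/\theta_A)+(\pi_{01}+\pi_{10})\,g(\theta_A).
\end{equation}
If $P(A)=0$ or some $\pi_{ij}$ vanishes, we set $\psi_A$, and every other integrand built from the table, equal to $0$. By Taylor's formula,
\[
\frac{(\theta_A-1)^2}{2\max(1,\theta_A)^2}\le\psi_A\le\frac{(\theta_A-1)^2}{2\min(1,\theta_A)^2}.
\]
Thus $\psi_A=0$ if and only if $\cor_A(X,Y)=0$. For fixed $u$ and $v$, we have $\psi_A\sim\frac12\kappa_A^2/(u(1-u)v(1-v))^2$ as $\kappa_A\to0$.

Next, we define observations at a finite resolution. For $\varepsilon>0$, let $X^\varepsilon$ be the random element of $\R\times\{0,1\}$ whose density given $X=x$ is
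\[
(a,i)\mapsto \varepsilon^{-1}w_i^{[a,a+\varepsilon]}(x).
\]
It reports a uniformly placed window of length $\varepsilon$ containing $X$, together with an unbiased random rounding of $X$ to one of its ends. We put $X^0:=X$ and define $Y^\delta$ in the same way, with independent randomisation. For a finite signed measure $\nu$ on $\R$, we write $\nu^\varepsilon$ for its image under this kernel, $\|\nu\|$ for its total variation norm, and $\nu_i=\nu_i(I):=\int w_i^I\,d\nu$.

Finally, $\KL$ is the Kullback--Leibler divergence, $H$ is Shannon's entropy, and $\MI(X;Y)\in[0,\infty]$ is the divergence of $P$ from the product of its margins. We use the chain rule, the data processing inequality, and the continuity of mutual information along increasing sequences of $\sigma$-fields; see \cite{Gray2011}.

\begin{remark}[Quantile sets]
If the marginal distribution functions are continuous and strictly increasing, the rectangles $A$ are exactly the quantile sets of \cite{PJPW2024}, and our integrals run over all quantile splits. For continuous margins $F_X$ and $F_Y$, the results may also be applied to $(F_X(X),F_Y(Y))$. They then concern conditional correlations on the rank scale.
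\end{remark}

\section{Integration of conditional correlations}\label{S:main}

In this section, we prove \eqref{eq:intro} and its converse. We start with a one-dimensional formula for total variation. Its Hilbert space version will be needed in Section~\ref{S:ts}.

Let $m$ be a finite Borel measure on $\R$ and let $G$ be a bounded linear operator from $L^2(m)$ to a real Hilbert space. Write $G_i=G_i(I):=Gw_i^I$. Let $V_0$ be the supremum of $\sum_j\|G1_{B_j}\|$ over finite Borel partitions $(B_j)$ of $\R$, and for $\varepsilon>0$ let
\[
V_\varepsilon:=\frac1\varepsilon\int_\R\big(\|G_0([a,a+\varepsilon])\|+\|G_1([a,a+\varepsilon])\|\big)\,da .
\]
Also, set
\[
\Phi(I):=\big(\|G_0\|+\|G_1\|\big)\Big(1-\frac{\langle G_0,G_1\rangle}{\|G_0\|\,\|G_1\|}\Big),
\]
with $\Phi(I):=0$ if $G_0=0$ or $G_1=0$.

\begin{lemma}\label{lm:tv}
For every $\varepsilon\ge0$, we have $V_\varepsilon-\|G1_\R\|=\int\Phi\,d\lambda_\varepsilon$ in $[0,\infty]$.
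\end{lemma}

\begin{proof}
First, we write the integrand as a divergence. Put $L:=b-a$. For fixed $b$, the map $a\mapsto Lw_1^I=(x-a)_+1_{\{x\le b\}}$ is Lipschitz with values in $L^2(m)$. Its derivative is $-1_I=-w_0^I-w_1^I$ whenever $a$ is not an atom of $m$. This and the symmetric argument for $b$ give, almost everywhere,
\begin{equation}\label{eq:telegraph}
\partial_aG_1=-G_0/L,\qquad \partial_bG_0=G_1/L .
\end{equation}
The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set. Hence, for almost every $I$, the vectors $G_0$ and $G_1$ are both zero or both non-zero. In either case, \eqref{eq:telegraph} yields
\begin{equation}\label{eq:div}
\frac{\Phi(I)}{L^2}=\partial_a\frac{\|G_1\|}{L}-\partial_b\frac{\|G_0\|}{L}\qquad\text{almost everywhere}.
\end{equation}

Second, let $\varepsilon>0$. Put $\zeta(x):=(1-|x|)_+$ and $\chi_N(a,b):=\zeta(a/N)\zeta(b/N)$. We multiply \eqref{eq:div} by $\chi_N$ and integrate over $\{L>\varepsilon\}$. Integrating by parts, in $a$ for the first term and in $b$ for the second, we get
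\begin{equation}\label{eq:parts}
\int\chi_N\Phi\,d\lambda_\varepsilon=\frac1\varepsilon\int_\R\chi_N(a,a+\varepsilon)\sum_{i=0}^1\|G_i([a,a+\varepsilon])\|\,da-R_N .
\end{equation}
After the substitution $(a,b)=(Ns,Nt)$, the remainder is
\[
R_N=\iint_{t-s>\varepsilon/N}\frac{\zeta'(s)\zeta(t)\,\|G_1([Ns,Nt])\|-\zeta(s)\zeta'(t)\,\|G_0([Ns,Nt])\|}{t-s}\,ds\,dt .
\]
For $\tau>0$, we have
\[
\int_\R\|G_i([Ns,N(s+\tau)])\|^2\,ds\le\|G\|^2\int_\R m([Ns,N(s+\tau)])\,ds=\|G\|^2m(\R)\,\tau .
\]
By the Cauchy--Schwarz inequality, the strip $\{t-s<\tau_0\}$ therefore contributes $O(\sqrt{\tau_0})$ to $R_N$, uniformly in $N$. Outside the strip, the integrand is bounded and has bounded support. Moreover, for $s,t\ne0$, we have $G_i([Ns,Nt])\to w_i^{[s,t]}(0)\,G1_\R$ as $N\to\infty$. Consequently,
\[
R_N\to\|G1_\R\|\iint_{s<0<t}\frac{-s\,\zeta'(s)\zeta(t)-t\,\zeta(s)\zeta'(t)}{(t-s)^2}\,ds\,dt .
\]
With $s=-\tau y$ and $t=\tau(1-y)$, the last integral becomes
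\[
-\int_0^1\int_0^\infty\partial_\tau\big[\zeta(-\tau y)\,\zeta(\tau(1-y))\big]\,d\tau\,dy=1 .
\]
Since $\chi_N\uparrow1$, monotone convergence in \eqref{eq:parts} proves the lemma for $\varepsilon>0$.

Finally, for $\varepsilon=0$ it is enough to show that $V_\varepsilon\to V_0$ as $\varepsilon\downarrow0$. The weights $w_0^I$ and $w_1^I$ are the averages of $1_{[a,y]}$ and $1_{(y,b]}$ over $y\in I$. Thus $\|G_0\|+\|G_1\|$ is at most the average of $\|G1_{[a,y]}\|+\|G1_{(y,b]}\|$. Summing over the cells of a grid of mesh $\varepsilon$ that avoids the atoms of $m$, and averaging over shifts of the grid, we get $V_\varepsilon\le V_0$.

Conversely, let $B_1,\dots,B_k$ be disjoint bounded intervals whose endpoints are not atoms. As $G_0+G_1=G1_I$, we have
\[
V_\varepsilon\ge\sum_{j=1}^k\Big\|G\Big(\frac1\varepsilon\int_{B_j}1_{[a,a+\varepsilon]}\,da\Big)\Big\|\to\sum_{j=1}^k\|G1_{B_j}\|,\qquad\varepsilon\downarrow0 .
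\]
The sets of any finite Borel partition can be approximated in $m$-measure by disjoint finite unions of such intervals. By the triangle inequality, $\liminf_{\varepsilon\downarrow0}V_\varepsilon\ge V_0$, which ends the proof.
\end{proof}

\begin{remark}[The telegraph process]
If $G$ is integration against the law of $X$, then $(G_0/L,G_1/L)$ is the density of $X^L$. Equations \eqref{eq:telegraph} describe a window that grows at one end with unit speed, the growing end being switched at rate $1/L$. Its midpoint is a telegraph process. For this rate, the position of the process is known to be uniformly distributed; see \cite{FvK1992} and \cite{GO2016}. This is why truncation and linear weights occur together.
\end{remark}

Now, we pass from total variation to other divergences. Let $f$ be convex and continuous on $[0,\infty)$ and of class $C^2$ on $(0,\infty)$, with $f(1)=f'(1)=0$. For probability measures $\nu$ and $\eta$ with the Lebesgue decomposition $\nu=r\eta+\nu^\perp$, put
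\[
D_f(\nu\|\eta):=\int f(r)\,d\eta+f'(\infty)\|\nu^\perp\|,\qquad B_f(x,y):=f(x)-f(y)-f'(y)(x-y),
\]
where $\infty\cdot0:=0$. The first part of the next theorem quantifies the fact that doubly truncated means determine a distribution; see \cite{NRZ1998}.

\begin{theorem}\label{th:one}
Let $\nu$ and $\eta$ be probability measures on $\R$.
\begin{enumerate}
\item[(a)] With $r_i:=\nu_i(I)/\eta_i(I)$, for every $\varepsilon\ge0$ we have
\[
D_f(\nu^\varepsilon\|\eta^\varepsilon)=\int\big(\eta_0B_f(r_0,r_1)+\eta_1B_f(r_1,r_0)\big)\,\lambda_\varepsilon(dI),
\]
where the integrand is $0$ unless $\nu_0,\nu_1,\eta_0,\eta_1$ are all positive.
\item[(b)] Let $X$ have law $\eta$ and let $\varphi\in L^2(\eta)$. Then
\[
\var\varphi(X)=\iint_{a<b}\eta(I)\,\frac{\cov_I(X,\varphi(X))^2}{(\mu_I-a)^2(b-\mu_I)^2}\,da\,db ,
\]
where $\mu_I$ and $\cov_I$ are the mean of $X$ and the covariance given $X\in I$.
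\end{enumerate}
\end{theorem}

\begin{proof}
For a finite signed measure $\xi$, we apply Lemma~\ref{lm:tv} with $m=|\xi|$ and $G\varphi=\int\varphi\,d\xi$. This gives
\begin{equation}\label{eq:scalar}
\|\xi^\varepsilon\|-|\xi(\R)|=2\int\big(|\xi_0|+|\xi_1|\big)\,1_{\{\xi_0\xi_1<0\}}\,d\lambda_\varepsilon .
\end{equation}

To prove (a), we use the classical mixture representation
\begin{equation}\label{eq:mix}
D_f(\nu\|\eta)=\frac12\int_0^\infty\big(\|\nu-s\eta\|-|1-s|\big)f''(s)\,ds,
\end{equation}
which holds on any measurable space; see \cite{OV1993} and \cite{SV2016}. Indeed, half of the bracket equals $\int(s-r)_+\,d\eta$ for $s<1$ and $\int(r-s)_+\,d\eta+\|\nu^\perp\|$ for $s>1$, so \eqref{eq:mix} is Taylor's formula.

We apply \eqref{eq:mix} to $\nu^\varepsilon$ and $\eta^\varepsilon$, insert \eqref{eq:scalar} with $\xi=\nu-s\eta$, and use Tonelli's theorem. We may assume that the endpoints of $I$ are not atoms of $\nu+\eta$. If $\nu(I)\eta(I)=0$, then $\xi_0\xi_1\ge0$ for all $s$. Otherwise $\nu_0,\nu_1,\eta_0,\eta_1$ are positive and $\xi_i=\eta_i(r_i-s)$. Then $\xi_0\xi_1<0$ exactly when $s$ lies strictly between $r_0$ and $r_1$, and
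\[
\int_{\min(r_0,r_1)}^{\max(r_0,r_1)}\big(\eta_0|r_0-s|+\eta_1|r_1-s|\big)f''(s)\,ds=\eta_0B_f(r_0,r_1)+\eta_1B_f(r_1,r_0).
\]

To prove (b), we integrate \eqref{eq:scalar}, with $\varepsilon=0$ and $\xi=(\varphi-s)\eta$, over $s\in\R$. The left-hand side gives
\[
\int_\R\big(\E|\varphi(X)-s|-|\E\varphi(X)-s|\big)\,ds=\var\varphi(X).
\]
The right-hand side gives $\int\eta(I)(r_1-r_0)^2\,d\lambda$, where now $r_i:=\eta_i^{-1}\int\varphi\, w_i^I\,d\eta$. It remains to note that
\[
r_1-r_0=\frac{\cov_I(X,\varphi(X))}{\mu_I-a}+\frac{\cov_I(X,\varphi(X))}{b-\mu_I}=\frac{|I|\cov_I(X,\varphi(X))}{(\mu_I-a)(b-\mu_I)} .\qedhere
\]
\end{proof}

The main result follows by applying Theorem~\ref{th:one} once in each coordinate.

\begin{theorem}\label{th:main}
For any real random variables $X$ and $Y$, we have
\begin{equation}\label{eq:main}
\MI(X;Y)=\iint P(I\times J)\,\psi_{I\times J}\;\lambda(dI)\,\lambda(dJ)
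\end{equation}
in $[0,\infty]$. More generally, for all $\varepsilon,\delta\ge0$,
\begin{equation}\label{eq:main.eps}
\MI(X^\varepsilon;Y^\delta)=\iint P(I\times J)\,\psi_{I\times J}\;\lambda_\varepsilon(dI)\,\lambda_\delta(dJ).
\end{equation}
\end{theorem}

\begin{proof}
For $f(r)=r\log r-r+1$, we have $D_f=\KL$ and $B_f(x,y)=x\,g(y/x)$. Thus Theorem~\ref{th:one} reads
\begin{equation}\label{eq:kl}
\KL(\nu^\varepsilon\|\eta^\varepsilon)=\int K_I(\nu,\eta)\,\lambda_\varepsilon(dI),\qquad
K_I(\nu,\eta):=\nu_0\,g\Big(\frac{\nu_1\eta_0}{\nu_0\eta_1}\Big)+\nu_1\,g\Big(\frac{\nu_0\eta_1}{\nu_1\eta_0}\Big).
\end{equation}
Let $\eta$ be the law of $X$, let $Z:=Y^\delta$, and let $\nu^{(z)}$ be a regular conditional law of $X$ given $Z=z$. By \eqref{eq:kl} and Tonelli's theorem,
\begin{equation}\label{eq:first}
\MI(X^\varepsilon;Z)=\E\big[\KL\big((\nu^{(Z)})^\varepsilon\|\eta^\varepsilon\big)\big]=\int\E\big[K_I(\nu^{(Z)},\eta)\big]\,\lambda_\varepsilon(dI).
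\end{equation}

Fix an interval $I$ with $\eta(I)>0$ whose endpoints are not atoms of $\eta$. We show that the integrand in \eqref{eq:first} is again a sum of divergences, now in the second coordinate. For $i=0,1$, define a probability measure on $\R$ by
\[
\gamma^{(i)}(B):=\eta_i^{-1}\,\E[w_i^I(X)1_B(Y)].
\]
The measure $(\gamma^{(i)})^\delta$ has the density $r_i(z):=\nu_i^{(z)}/\eta_i$ with respect to the law of $Z$. Almost surely, the endpoints of $I$ are not atoms of $\nu^{(Z)}$, so $r_0(Z)$ and $r_1(Z)$ vanish together. Since $r_0\,g(r_1/r_0)=r_1-r_0+r_0\log(r_0/r_1)$ and $\E\, r_i(Z)=1$, we get
\begin{equation}\label{eq:second}
\E\big[K_I(\nu^{(Z)},\eta)\big]=\eta_0\KL\big((\gamma^{(0)})^\delta\|(\gamma^{(1)})^\delta\big)+\eta_1\KL\big((\gamma^{(1)})^\delta\|(\gamma^{(0)})^\delta\big).
\end{equation}

Now, we apply \eqref{eq:kl} to both divergences in \eqref{eq:second}. For $A=I\times J$, we have $\int w_j^J\,d\gamma^{(i)}=P(A)\pi_{ij}/\eta_i$. The factors $\eta_i$ cancel inside $g$, so that
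\begin{align*}
\eta_0K_J(\gamma^{(0)},\gamma^{(1)})&=P(A)\big(\pi_{00}\,g(1/\theta_A)+\pi_{01}\,g(\theta_A)\big),\\
\eta_1K_J(\gamma^{(1)},\gamma^{(0)})&=P(A)\big(\pi_{10}\,g(\theta_A)+\pi_{11}\,g(1/\theta_A)\big).
\end{align*}
The sum of these terms is $P(A)\psi_A$. This proves \eqref{eq:main.eps}, and \eqref{eq:main} is the case $\varepsilon=\delta=0$.
\end{proof}

Theorem~\ref{th:old} corresponds to the case in which both sides of \eqref{eq:main} vanish. Formula \eqref{eq:main.eps} also says exactly what is lost when small rectangles are discarded, as they must be in estimation.

\begin{example}[Normal margins]
For a bivariate normal vector with correlation $\rho$, the integral in \eqref{eq:main} equals $-\frac12\log(1-\rho^2)$. It keeps this value under all strictly increasing transformations of the coordinates, although these can change the individual conditional correlations and destroy all moments. Next, let $X$ be standard normal and let $Y=WX$, with an independent symmetric random sign $W$. The variables are uncorrelated, but the integral is infinite, because their joint law is singular.
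\end{example}

The function $\psi_A$ is only asymptotically quadratic in the covariance. The next theorem gives bounds in terms of exact squares, with weights that do not involve the covariance. Let $\beta(X,Y)$ be half the total variation norm of the difference between $P$ and the product of its margins, and let $\bar v:=(\E[Y\mid Y\in J]-c)/|J|$.

\begin{theorem}\label{th:bounds}
For any real random variables $X$ and $Y$, we have
\begin{align*}
\MI(X;Y)&\ge128\iint P(A)\,\kappa_A^2\;\lambda(dI)\,\lambda(dJ),\\
\beta(X,Y)^2&\le2\iint\frac{P(A)\,\kappa_A^2}{\big(u(1-u)\,\bar v(1-\bar v)\big)^2}\;\lambda(dI)\,\lambda(dJ).
\end{align*}
\end{theorem}

\begin{proof}
For the first inequality, it is enough to show that $\psi_A\ge128\kappa_A^2$. This is trivial if $\kappa_A=0$. Otherwise, exchanging the rows of the table if needed, we assume that $t:=\sqrt{\theta_A}>1$. Put $y:=2\sqrt{\pi_{01}\pi_{10}}$. Then
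\[
\pi_{01}+\pi_{10}\ge y,\qquad \pi_{00}+\pi_{11}\ge ty,\qquad y(1+t)\le1,\qquad 4\kappa_A=y^2(t^2-1).
\]
Both $2\log t$ and $(t^2-1)/t$ are at least $4(t-1)/(t+1)$. Hence,
\[
\psi_A\ge y\big(t\,g(t^{-2})+g(t^2)\big)=y(t-1)\Big(2\log t+\frac{t^2-1}{t}\Big)\ge\frac{8y(t-1)^2}{t+1}\ge8y^4(t^2-1)^2=128\kappa_A^2 .
\]

For the second inequality, take $f(r)=(r-1)^2/(r+1)$. Then $B_f(x,y)=4(x-y)^2/((1+x)(1+y)^2)$, and $\|\nu-\eta\|^2\le2D_f(\nu\|\eta)$ by the Cauchy--Schwarz inequality. Let $\eta$ be the law of $Y$ and let $\nu$ be its conditional law given $X$. On an interval $J$, put
\[
\bar r:=\nu(J)/\eta(J),\qquad \varphi(X):=(\E[Y\mid X,\,Y\in J]-c)/|J| .
\]
We have $r_1-r_0=\bar r(\varphi(X)-\bar v)/(\bar v(1-\bar v))$ and $(1+r_0)(1+r_1)\ge1+\bar r$. Thus the integrand in Theorem~\ref{th:one}(a) satisfies
\[
\frac{4\eta(J)(1+\bar r)(r_1-r_0)^2}{(1+r_0)^2(1+r_1)^2}\le\frac{4\eta(J)(r_1-r_0)^2}{\bar r}=\frac{4\nu(J)(\varphi(X)-\bar v)^2}{\bar v^2(1-\bar v)^2}.
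\]
Since $\beta(X,Y)=\frac12\E\|\nu-\eta\|$, it follows that
\[
\beta(X,Y)^2\le\frac12\,\E D_f(\nu\|\eta)\le2\int\frac{\eta(J)\var(\varphi(X)\mid Y\in J)}{\bar v^2(1-\bar v)^2}\,\lambda(dJ).
\]
We conclude by applying Theorem~\ref{th:one}(b) to the law of $X$ given $Y\in J$. Under this law, $\mu_I=\mu_A(X)$ and $\cov_I(X,\varphi(X))=|I|\kappa_A$.
\end{proof}

Next, we ask which other ways of combining conditional correlations give a measure that does not depend on the margins. Let $P_A$ be the conditional law of $(X,Y)$ given $A$, mapped onto $[0,1]^2$ by increasing affine maps of the coordinates. Let $\Psi$ be a Borel map from the laws on $[0,1]^2$ to $[0,\infty]$ which vanishes on product laws. For example, $\Psi$ may be any non-negative Borel function of the means, the variances and the correlation that vanishes with the correlation. We define
\[
\mathcal D_\varepsilon(P):=\iint P(A)\,\Psi(P_A)\;\lambda_\varepsilon(dI)\,\lambda_\varepsilon(dJ),\qquad \mathcal D:=\mathcal D_0,
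\]
and also write $\mathcal D(X,Y)$ for $\mathcal D(P)$.

\begin{theorem}\label{th:unique}
Assume that
\begin{enumerate}
\item[(i)] for every $\varepsilon>0$ and every compact set, $\mathcal D_\varepsilon$ is finite and weakly continuous on the laws supported in that set;
\item[(ii)] $\mathcal D(X,Y)$ is unchanged when continuous strictly increasing maps are applied to $X$ and to $Y$.
\end{enumerate}
Then there is $C\in[0,\infty)$ such that $\mathcal D(X,Y)=C\MI(X;Y)$ for all $X$ and $Y$. Moreover, the choice $\Psi(P_A)=\psi_A$ satisfies (i) and (ii).
\end{theorem}

\begin{proof}
First, consider finitely supported laws. A rectangle that contains only one value of $X$, or only one value of $Y$, contributes nothing. Hence $\mathcal D=\mathcal D_\varepsilon$ when $\varepsilon$ is smaller than all gaps between the values. By (i) and (ii), $\mathcal D$ is a finite continuous function of the table of probabilities alone. We extend it to non-negative tables by homogeneity of degree one, and write $\mathcal D(p_1,\dots,p_k)$ for the table with rows $p_1,\dots,p_k$. We claim that
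\begin{equation}\label{eq:group}
\mathcal D(p_1,\dots,p_k)=\mathcal D(p_1,\dots,p_j+p_{j+1},\dots,p_k)+\mathcal D(p_j,p_{j+1}).
\end{equation}
To see this, place the columns at integers, the rows $j$ and $j+1$ at $0$ and $t\in(0,\frac14)$, and the other rows at non-zero integers. Call this measure $P_t$. The rectangles with $|I|>\frac12$ contribute $\mathcal D_{1/2}(P_t)$. By (i), this tends to the first term on the right of \eqref{eq:group} as $t\downarrow0$. A rectangle with $|I|\le\frac12$ contributes only if it meets the rows $j$ and $j+1$, and then it meets no other row. By the dilation invariance of $\lambda$, these rectangles give the integral over $|I|\le1/(2t)$ for two rows placed at $0$ and $1$. This increases to $\mathcal D(p_j,p_{j+1})$, which proves \eqref{eq:group}. The same rule holds for columns.

Second, we show that the order of the rows is irrelevant. By \eqref{eq:group},
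\[
\mathcal D(p,q)+\mathcal D(p+q,r)=\mathcal D(q,r)+\mathcal D(p,q+r).
\]
Put $e(p,q):=\mathcal D(p,q)-\mathcal D(q,p)$. Using the last equation for the orders $(p,q,r)$, $(p,r,q)$ and $(r,p,q)$, we get $e(p+q,r)=e(p,r)+e(q,r)$. As $e$ is antisymmetric, this gives $e(2p,2q)=4e(p,q)$, while homogeneity gives $e(2p,2q)=2e(p,q)$. Hence $e=0$. By \eqref{eq:group}, $\mathcal D$ is invariant under permutations of rows, and likewise of columns.

Third, consider $\mathcal D(Y,Y)$ as a function $H_{\mathcal D}$ of the probability vector $(s_1,\dots,s_k)$ of $Y$. It is continuous and symmetric. Merging two rows of the diagonal table, and then the two resulting proportional columns, gives
\[
H_{\mathcal D}(s_1,\dots,s_k)=H_{\mathcal D}(s_1+s_2,s_3,\dots,s_k)+(s_1+s_2)\,H_{\mathcal D}\Big(\frac{s_1}{s_1+s_2},\frac{s_2}{s_1+s_2}\Big).
\]
By the theorem of \cite{Fad1956}, these three properties force $H_{\mathcal D}=CH$ for a constant $C$, and clearly $C\ge0$. Now let a real variable $Z$ enumerate the values of $(X,Y)$. Merging the rows of the table of $(Z,Y)$ according to $X$ gives $\mathcal D(Z,Y)=\mathcal D(X,Y)+CH(Y\mid X)$. Merging them according to $Y$ gives $\mathcal D(Z,Y)=CH(Y)$. Thus $\mathcal D=C\MI$ for finitely supported laws.

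Finally, let $P$ be arbitrary. By (ii), we may assume that $X$ and $Y$ are bounded. By (i), $\mathcal D=\sup_{\varepsilon>0}\mathcal D_\varepsilon$ is weakly lower semicontinuous on the laws supported in a fixed compact set. Put $X_n:=2^{-n}\lfloor2^nX\rfloor$ and $Y_n:=2^{-n}\lfloor2^nY\rfloor$. Then $\mathcal D(X,Y)\le\liminf_n\mathcal D(X_n,Y_n)$. On the other hand, each rounding map is a pointwise and locally bounded limit of continuous strictly increasing maps, so $\mathcal D(X_n,Y_n)\le\mathcal D(X,Y)$. Since $\MI(X_n;Y_n)\uparrow\MI(X;Y)$, we get $\mathcal D=C\MI$.

For $\Psi(P_A)=\psi_A$, property (ii) follows from \eqref{eq:main}, and $\mathcal D_\varepsilon=\MI(X^\varepsilon;Y^\varepsilon)$ by \eqref{eq:main.eps}. Along a weakly convergent sequence of laws supported in a compact set, the joint and marginal densities of $(X^\varepsilon,Y^\varepsilon)$ are uniformly bounded, have a common bounded support, and converge almost everywhere. Their entropies are therefore finite and converge, which gives (i).
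\end{proof}

\section{Conditional autocorrelation function and its partial version}\label{S:ts}

In this section, $\{X_t\}_{t\in\mathbb Z}$ is a real strictly stationary time series. For $h\ge1$, let $P_h^z$ be a regular conditional law of $(X_0,X_h)$ given that $Z_h:=(X_1,\dots,X_{h-1})$ equals $z$; for $h=1$ there is no conditioning. We define the \emph{conditional partial autocorrelation} $\alpha_A(h\mid z)$ as the conditional correlation on $A$ under $P_h^z$, with the value $0$ if $P_h^z(A)=0$. For a non-degenerate Gaussian series and $A=\R^2$, this is the usual partial autocorrelation. With $\psi_A(h\mid z)$ denoting \eqref{eq:psi} under $P_h^z$, the integrated version is
\[
\cE(h):=\E\iint P_h^{Z_h}(A)\,\psi_A(h\mid Z_h)\;\lambda(dI)\,\lambda(dJ).
\]

\begin{theorem}\label{th:pacf}
For every real strictly stationary time series, we have
\begin{equation}\label{eq:szego}
\MI\big(X_0;(X_t)_{t<0}\big)=\sum_{h=1}^\infty\cE(h),\qquad
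\MI\big((X_t)_{t\le0};(X_t)_{t>0}\big)=\sum_{h=1}^\infty h\,\cE(h).
\end{equation}
Moreover, the series is Markov of order at most $k\ge0$ if and only if, for every $h>k$, almost surely $\alpha_A(h\mid Z_h)=0$ for all rectangles $A$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} has no regularity assumptions, so it applies to every $P_h^z$ and gives $\cE(h)=\MI(X_0;X_h\mid Z_h)$. By the chain rule and stationarity, for $\ell\ge1$,
\begin{equation}\label{eq:chain}
\MI(X_0;X_{-1},\dots,X_{-\ell})=\sum_{h=1}^\ell\cE(h),
\end{equation}
and similarly
\[
\MI(X_{1-\ell},\dots,X_0;X_1,\dots,X_\ell)=\sum_{s=1-\ell}^0\,\sum_{t=1}^\ell\cE(t-s).
\]
There are $h$ pairs $s\le0<t$ with $t-s=h$, so letting $\ell\to\infty$ gives \eqref{eq:szego}. In the same way, $\sum_{h>k}\cE(h)$ is the mutual information of $X_0$ and $(X_t)_{t<-k}$ given $X_{-1},\dots,X_{-k}$. It vanishes if and only if the series is Markov of order at most $k$.

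If $\cE(h)=0$, then $P_h^{Z_h}$ is almost surely a product law, so all its conditional correlations vanish. Conversely, if they all vanish, then so do all $\psi_A(h\mid Z_h)$, and $\cE(h)=0$.
\end{proof}

The chain rule expansions used above are well known; see e.g.\ \cite{CF2003}. What Theorem~\ref{th:main} adds is that each of their terms is an integral of conditional linear moments of order at most two.

Now, we turn to the CACF of \cite{PJPW2024}, which is given by $\rho_A(h):=\cor_A(X_0,X_h)$ for squares $A=I\times I$. Squares form a null set in \eqref{eq:main}, but for reversible chains they satisfy an identity of their own. Let $m$ be the law of $X_0$. If the law of $(X_0,X_h)$ has a density $c_h$ with respect to $m\otimes m$, put
\[
S_h:=\int\Big(\int c_h(x,y)^2\,m(dx)\Big)^{1/2}m(dy),
\]
and otherwise put $S_h:=\infty$. The number $2\log S_h$ is the mutual information of order two in the sense of \cite{Sib1969}.

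\begin{theorem}\label{th:cacf}
Let $\{X_t\}_{t\in\mathbb Z}$ be a real stationary reversible Markov chain and let $h\ge1$. Let $P$, $\pi_{ij}$ and $\theta_A$ refer to the pair $(X_0,X_{2h})$ and the square $A=I\times I$. Then
\begin{equation}\label{eq:cacf}
\int\sqrt{P(A)}\,\big(\sqrt{\pi_{00}}+\sqrt{\pi_{11}}\big)\big(1-\theta_A^{-1/2}\big)\,\lambda(dI)=S_h-1\ge\sqrt{1+4\beta(X_0,X_h)^2}-1 .
\end{equation}
For almost every $I$ with $P(A)>0$, the integrand is non-negative and vanishes if and only if $\rho_A(2h)=0$.
\end{theorem}

\begin{proof}
Let $G$ be the $h$-step transition operator on $L^2(m)$. It is self-adjoint, so
\[
\langle G_i,G_j\rangle=\E[w_i^I(X_0)w_j^I(X_{2h})]=P(A)\pi_{ij}.
\]
In particular, $\pi_{01}=\pi_{10}$, and the cosine of the angle between $G_0$ and $G_1$ is $\pi_{01}/\sqrt{\pi_{00}\pi_{11}}=\theta_A^{-1/2}$. Thus the integrand in \eqref{eq:cacf} is $\Phi(I)$ for almost every $I$. Together with \eqref{eq:psi}, this proves the last assertion. Since $\|G1_\R\|=1$, Lemma~\ref{lm:tv} shows that the integral equals $V_0-1$.

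To identify $V_0$, we use two standard facts; see \cite{DU1977}. The variation of an indefinite Bochner integral is the integral of the norm of its density. Also, a Hilbert space valued measure of finite variation that vanishes on $m$-null sets has a Bochner density with respect to $m$. If $S_h<\infty$, then $G1_B=\int_Bc_h(\cdot,y)\,m(dy)$ is a Bochner integral, so $V_0=S_h$. If $V_0<\infty$, then $B\mapsto G1_B$ has a Bochner density. Its jointly measurable version is a density of $(X_0,X_h)$, and again $S_h=V_0$. Hence $V_0=S_h$ in all cases.

For the inequality, we may assume that $c_h$ exists. For almost every $y$, we have $\int c_h^2\,m(dx)\ge1+(\int|c_h-1|\,m(dx))^2$. It remains to apply Jensen's inequality to the convex function $t\mapsto\sqrt{1+t^2}$.
\end{proof}

For a stationary Markov chain, $\beta(X_0,X_h)$ is the $\beta$-mixing coefficient at lag $h$. Thus \eqref{eq:cacf} bounds the mixing rate of a reversible chain by an integral over the squares used by the CACF.

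\begin{example}[Gaussian series]
For a non-degenerate stationary Gaussian series with partial autocorrelation function $\alpha(h)$, we have $\cE(h)=-\frac12\log(1-\alpha(h)^2)$. Then \eqref{eq:szego} reduces to the Szeg\H{o}--Verblunsky formula for the prediction error and to the strong Szeg\H{o} expression for the information between past and future; see \cite{Bin2012}. For a Gaussian AR(1) series with coefficient $\phi\in(-1,1)$, a Gaussian integration shows that the integral in \eqref{eq:cacf} equals
\[
\Big(\frac{1+\phi^{2h}}{1-\phi^{2h}}\Big)^{1/4}-1 .
\]
\end{example}

\section{Applications to serial dependence detection}\label{S:test}

In this section, we test the hypothesis that $X_1,\dots,X_n$ are i.i.d.\ with an unknown continuous distribution function $F$. Instead of selecting one quantile split, we integrate over all of them.

Let $k=k_n$ be a power of two and let $\ell=\ell_n$ be an integer, with $k_n\to\infty$, $\ell_n\to\infty$ and $k_n^{\ell_n+1}\log n=o(n)$. For example, one may take $k_n$ of order $\log n$ and $\ell_n$ of order $\log\log n$. With $\hat F_n$ denoting the empirical distribution function, define the grouped ranks
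\[
R_t:=\lceil k\hat F_n(X_t)\rceil\in\{1,\dots,k\},\qquad t=1,\dots,n .
\]
We extend this sequence periodically and shift it by a uniformly distributed lag. Given the data, this produces a stationary series $\{\tilde R_t\}$. Its conditional partial autocorrelations are ordinary sample correlations, computed from the pairs $(R_t,R_{t+h})$ that lie in $A$ and have prescribed intermediate values. Let $\hat\cE(h)$ be the value of $\cE(h)$ for this series, and set
\[
T_n:=\sum_{h=1}^{\ell}\hat\cE(h).
\]
The null distribution of $T_n$ does not depend on $F$. Let $p_n$ be the exact $p$-value of the test that rejects for large $T_n$.

By \eqref{eq:chain}, $T_n$ is exactly the normalised log-likelihood ratio statistic for independence against a Markov chain of order $\ell$, computed from the cyclic sequence of grouped ranks. This identification is the new step in the next theorem. The remaining large deviation argument follows \cite{Hoe1965} and \cite{Rag1970}; see also \cite{RA2006} for tests of serial independence based on universal codes.

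\begin{theorem}\label{th:bahadur}
Let $\{X_t\}_{t\in\mathbb Z}$ be stationary and ergodic with a continuous marginal distribution function $F$, and let $\cE_\infty:=\sum_{h\ge1}\cE(h)\in[0,\infty]$. Then
\[
-\tfrac1n\log p_n\overset{\bP}{\longrightarrow}\cE_\infty,\qquad n\to\infty .
\]
No test has a larger exponent: if $\cE_\infty<\infty$ and $p_n'$ are $p$-values that are valid for i.i.d.\ samples from $F$, then $\bP[-\frac1n\log p_n'>\cE_\infty+\delta]\to0$ for every $\delta>0$.
\end{theorem}

\begin{proof}
First, we bound the null distribution. By \eqref{eq:chain}, $T_n=H_0-H_\ell$, where $H_0:=H(\tilde R_0)$ and $H_\ell:=H(\tilde R_0\mid\tilde R_{-1},\dots,\tilde R_{-\ell})$. Under the null hypothesis, $(R_1,\dots,R_n)$ is uniform on the rearrangements of a fixed sequence. There are at least $(n+1)^{-k}e^{nH_0}$ of them.

There are at most $(n+1)^{k^{\ell+1}}$ cyclic empirical distributions of blocks of length $\ell+1$. Fix one of them, and let $W$ be its transition kernel, set to zero after unobserved blocks. Every sequence $(r_t)$ with this empirical distribution satisfies
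\[
\prod_{t=1}^nW(r_t\mid r_{t-1},\dots,r_{t-\ell})=e^{-nH_\ell},
\]
with indices taken modulo $n$. Dropping the first $\ell$ factors, we see that these products, summed over all sequences, give at most $k^\ell$. Hence at most $k^\ell e^{nH_\ell}$ sequences have this empirical distribution. It follows that the null probability of $\{T_n\ge\tau\}$ is at most $k^\ell(n+1)^{k^{\ell+1}+k}e^{-n\tau}$ for every $\tau$. Therefore,
\begin{equation}\label{eq:null}
-\tfrac1n\log p_n\ge T_n-o(1).
\end{equation}

Second, fix $\ell'\ge1$ and a power of two $k'$. For large $n$, the variable $R_t':=\lceil k'\hat F_n(X_t)\rceil$ is a function of $R_t$. By data processing, $T_n$ is at least the empirical mutual information of $R_t'$ and $(R'_{t-1},\dots,R'_{t-\ell'})$. By the ergodic theorem and the continuity of $F$, almost surely $\hat F_n\to F$ uniformly, and the fraction of indices with $R_t'\ne\lceil k'F(X_t)\rceil$ tends to zero. Thus this empirical information converges almost surely to the corresponding mutual information of the series $\lceil k'F(X_t)\rceil$. Since $F(X_t)$ determines $X_t$ almost surely, letting $k',\ell'\to\infty$ and using \eqref{eq:szego} gives
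\begin{equation}\label{eq:alt}
\liminf_{n\to\infty}T_n\ge\cE_\infty\qquad\text{almost surely}.
\end{equation}

Finally, let $\cE_\infty<\infty$. By \eqref{eq:chain}, the law of $(X_1,\dots,X_n)$ has a finite divergence from the i.i.d.\ law with margin $F$, and this divergence divided by $n$ tends to $\cE_\infty$. Let $L_n$ be the corresponding density. The theorem of \cite{Bar1985} states, in particular, that for a stationary ergodic process with densities $L_n$ with respect to an i.i.d.\ law, $\frac1n\log L_n$ converges almost surely to the divergence rate. Hence, for any valid $p$-values,
\[
\bP\big[p_n'\le e^{-n(\cE_\infty+\delta)}\big]\le\bP\big[L_n>e^{n(\cE_\infty+\delta/2)}\big]+e^{-n\delta/2}\to0 .
\]
This is the second assertion. Applied to $p_n$, and combined with \eqref{eq:null} and \eqref{eq:alt}, it gives the first. If $\cE_\infty=\infty$, then \eqref{eq:null} and \eqref{eq:alt} suffice.
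\end{proof}

Theorem~\ref{th:bahadur} covers the MA(1) and GARCH(1,1) models with discrete or $\alpha$-stable external noise that were simulated by \cite{PJPW2024}. It is an asymptotic statement about fixed alternatives and does not compare powers at a given sample size.

\begin{remark}[A sum rule for single splits]
Theorem~\ref{th:one}(b) also describes how local power is shared among the splits. Let $X_0$ have law $m$. For an interval with conditional variance $\sigma_I^2>0$, put
\[
e_I(x):=\frac{(x-\mu_I)1_I(x)}{\sigma_I\sqrt{m(I)}},\qquad \Lambda(dI):=\frac{\sigma_I^2\,da\,db}{(\mu_I-a)^2(b-\mu_I)^2}.
\]
The $e_I$ are unit vectors in $L^2(m)$, and Theorem~\ref{th:one}(b) says that $\varphi\mapsto\langle\varphi,e_I\rangle$ is an isometry from the centred functions into $L^2(\Lambda)$. Taking its tensor square, for every non-zero $s\in L^2(m\otimes m)$ that is centred in each variable, we get
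\[
\iint\frac{\langle s,e_I\otimes e_J\rangle^2}{\|s\|^2}\,\Lambda(dI)\,\Lambda(dJ)=1 .
\]
Under independence, the standardised lag-one sample correlation on a fixed rectangle $I\times J$ equals $n^{-1/2}\sum_te_I(X_t)e_J(X_{t+1})+o_{\bP}(1)$. Consider locally asymptotically normal alternatives with central sequence $n^{-1/2}\sum_ts(X_t,X_{t+1})$. By Le Cam's third lemma, the integrand above is the Pitman efficiency of the test based on $I\times J$, relative to the most powerful test. These efficiencies therefore integrate to one, against a measure that does not depend on the alternative.
\end{remark}

\end{document}
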